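# The Exact Rate of Catastrophic Overfitting in Kernel Ridgeless Regression: A Monge–Ampère Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth rate of the test error of Gaussian kernel interpolation in every fixed dimension $d$, with no design assumption on the features. For $N$ noisy samples from a compactly supported distribution $\mu$ with a density in $L^p$, $p>1$,
$$\log\mathcal R=\big(2\gamma(\mu)+o(1)\big)\,(d!\,N)^{1/d}\qquad\text{in probability.}$$
Here $\gamma(\mu)$ is the oscillation, over the support of $\mu$, of the solution of the complex Monge–Ampère equation $(dd^cU)^d=\mu$. It does not depend on the bandwidth, it is positive for every bounded density, and it is not determined by the decay of the kernel eigenvalues. The proof rests on a sharp threshold theorem for polynomials at independent random points. That theorem holds on every polarized projective manifold, where it proves Berman's conjectured formula for the solution of the Calabi–Yau equation.

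## 1 Introduction

The Gaussian kernel is the standard example of catastrophic overfitting: its interpolant of noisy data gets worse as the sample grows. The usual explanation is spectral. One replaces the kernel eigenfunctions by independent random variables and shows that fast eigenvalue decay makes the variance diverge [24, 12].

We compute the rate for the actual kernel. It is governed by a nonlinear potential of the input distribution.

**Contributions.**

1. We find the exact exponential rate of the test error, and of the variance as a function of the test point, for the Gaussian kernel and other entire kernels (Theorem 4.3).
2. We find the rate of the smallest singular value of a square polynomial feature matrix, and of the Lebesgue constant of multivariate interpolation at random nodes (Theorem 4.4).
3. We show that these rates vanish only for equilibrium measures (Proposition 4.5). Input distributions with almost identical kernel spectra can have exponentially different test errors (Section 5).
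4. We prove that, up to subexponential factors, independent points impose independent conditions on polynomials until their number reaches the dimension of the space (Theorem 4.1). Berman's conjecture follows (Corollary 4.2).

**Motivation.** Cheng, Lucchi, Kratsios and Belius [12] proved $\mathcal R\gtrsim N$ for exponentially decaying spectra and independent sub-Gaussian features. They observed that dependent features can behave differently, and asked what controls overfitting besides the spectrum. We answer this question for the Gaussian kernel on the exponential scale.

**Organization of the Paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results with the idea of each proof. Section 5 gives closed-form examples, and Section 6 discusses scope. Full proofs are in Appendix A. The published results they use are stated in Appendix B.

## 2 Previous Work

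### 2.1 (Sub-)Gaussian Design Assumption

Mallinar et al. [24] introduced the benign, tempered and catastrophic regimes, and classified kernels using a Gaussian design formula. For geometric eigenvalue decay, that formula grows linearly in $N$. Medvedev, Vardi and Srebro [25] used the same ansatz for Gaussian kernels of varying bandwidth. Rigorous versions of the formula assume concentration properties of the features [11, 26].

### 2.2 Overfitting in Fixed Dimension

Inconsistency of interpolation is known for Laplace and Sobolev kernels [28, 10, 20], and for translation-invariant kernels on grids [2]. Harmful overfitting in general Sobolev spaces is studied in [21]. Barzilai and Shamir [1] give upper bounds under weak assumptions on the features. These results do not give the growth rate for the Gaussian kernel.

### 2.3 Polynomial Interpolation and Pluripotential Theory

Gaussian interpolation is related to polynomial interpolation through the flat limit [16]. In one dimension, Platte and Driscoll [27] analyzed its Runge phenomenon with logarithmic potentials. Such analyses use the factorization of the Vandermonde determinant, which has no analogue for $d\ge2$.

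In several variables, Berman, Boucksom and Witt Nyström [7] proved that nearly maximal Vandermonde determinants force the nodes to follow the equilibrium measure. This gives a necessary condition for subexponential Lebesgue constants. It gives neither a sufficient condition nor a growth rate. Their theorem on Bergman measures is an input to our proof.

Berman [4] obtained Kähler–Einstein metrics from random points that repel each other through a positive power of the Vandermonde determinant. He conjectured that independent points give the solution of the Calabi–Yau equation [4, 5]. We know of no earlier proof for general manifolds of dimension $d\ge2$.

### 2.4 Comparison to Other Results

| | Features | Dimension | Conclusion |
|---|---|---|---|
| [24, 25] | Gaussian surrogate | any | predicted divergence |
| [12] | independent sub-Gaussian | any | $\mathcal R\gtrsim N$ |
| [27] | Gaussian kernel | $d=1$ | potential-theoretic rates |
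| [7] | polynomials | any | necessary condition for stability |
| This paper | Gaussian kernel and polynomials | any | exact exponent at random points |

## 3 Setting

Let $x_1,\dots,x_N$ be i.i.d. with law $\mu$, and let $y_i=f^\star(x_i)+\epsilon_i$ with $f^\star\in L^2(\mu)$. The noise is i.i.d., independent of the inputs, centered, and of variance $\sigma^2\in(0,\infty)$. The minimum norm interpolant is $\hat f=\sum_iy_i\ell_i$, where $\ell_i$ is the minimum norm function with $\ell_i(x_j)=\delta_{ij}$. Its test error is
$$\mathcal R=\mathbb E_{x,\epsilon}\big(\hat f(x)-f^\star(x)\big)^2=\Big\|f^\star-\sum_if^\star(x_i)\ell_i\Big\|^2_{L^2(\mu)}+\sigma^2\!\int V\,d\mu,\qquad V=\sum_i\ell_i^2. \tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one.

**Assumption 3.1 (Inputs).** The measure $\mu$ has compact support $E\subset\mathbb R^d$ and a density in $L^p$ for some $p>1$.

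Let $k=k_N$ be the least integer with $\binom{k+d}{d}\ge N$. Then $k\sim(d!\,N)^{1/d}$.

**Assumption 3.2 (Fast decay).** The kernel, which may depend on $N$, has the form
$$K(x,y)=w(x)w(y)\sum_{j\ge0}a_j\langle x,y\rangle^j,\qquad a_j>0,$$
where the power series is entire, $w>0$ is continuous, and $\log w=o(k)$ uniformly on bounded sets. For all $0<s<t$ and $A>1$, and all large $N$,
$$\sup_{j\ge tk}A^ja_j\le\min_{j\le sk}a_j. \tag{2}$$

**Remark 3.3.** The Gaussian kernel $e^{-|x-y|^2/2h^2}$ satisfies the assumption whenever $hN^{1/(2d)}\to\infty$, and so for every fixed bandwidth. Indeed, $w=e^{-|x|^2/2h^2}$, $a_j=1/(h^{2j}j!)$ and $h^2k\to\infty$. The minimum in (2) is eventually $a_{\lfloor sk\rfloor}$, and beyond that index $a_{j+1}/a_j\to0$ uniformly. The same argument covers every fixed dot-product kernel with $a_j>0$ and $a_{j+1}/a_j\to0$.

Write $dd^c=\frac i\pi\partial\bar\partial$.

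**Definition 3.4 (Potential).** Let $U=U_\mu$ be the continuous plurisubharmonic function on $\mathbb C^d$ with
$$(dd^cU)^d=\mu,\qquad U(z)=\tfrac12\log(1+|z|^2)+O(1),\qquad\min_EU=0.$$
Set $\gamma(\mu)=\max_EU$.

Existence and uniqueness follow from Lemmata B.3 and B.4, and $U\ge0$ everywhere by Lemma B.2. For $d=1$, $U(z)$ equals $\int\log|z-y|\,d\mu(y)$ up to a constant.

**Geometric setting.** Our central result has the same proof in a more general setting. Let $X$ be a connected projective manifold of complex dimension $d$. Let $L$ be an ample line bundle with a smooth metric $|\cdot|_0$ whose curvature $\omega$ is a Kähler form. Write $\mathrm{PSH}$ for the $\omega$-plurisubharmonic functions, and
$$\mathrm{MA}(v)=(\omega+dd^cv)^d\Big/\int_X\omega^d.$$
A finite measure $\mu$ is *moderate* if there are $\alpha,C>0$ such that
$$\int e^{-\alpha v}d\mu\le C\qquad\text{for all }v\in\mathrm{PSH}\text{ with }\sup v=0. \tag{3}$$
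For a moderate probability measure $\mu$, let $\varphi=\varphi_\mu$ be the continuous solution of $\mathrm{MA}(\varphi)=\mu$ with $\sup\varphi=0$.

Let $H_k$ be the space of holomorphic sections of $L^k$, and $D_k=\dim H_k$. For $s\in H_k$ put
$$|s|=|s|_0\,e^{-k\varphi},\qquad\|s\|^2=\int|s|^2d\mu.$$
For i.i.d. points $x_1,x_2,\dots$ with law $\mu$, define
$$P_n(x)=\sup\{|s(x)|^2:\ s\in H_k,\ \|s\|\le1,\ s(x_1)=\dots=s(x_n)=0\}.$$
This is the squared distance from the feature vector of $x$ to the span of the first $n$ feature vectors.

For regression we only need $X=\mathbb P^d$ and $L=\mathcal O(1)$. Sections are then polynomials $q$ of degree at most $k$, and $|s|$ is a constant multiple of $|q|e^{-kU}$.

## 4 Main Result

We first treat polynomials at random points, then deduce the test error, and finally compare with independent features.

### 4.1 Polynomials at Random Points

**Theorem 4.1 (Sharp threshold).** *Let $\mu$ be a moderate probability measure on $X$. Fix $\delta>0$, and let $k\to\infty$.*

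**(a)** *For every $\tau<1$,* $\ \max_{n\le\tau D_k}\mathbb E\int|\log P_n|\,d\mu=o(k)$.

**(b)** *If $\liminf n_k/D_k>1$, then w.h.p. every $s\in H_k$ satisfies*
$$\sup_X|s|\le e^{\delta k}\max_{i\le n_k}|s(x_i)|.$$

**(c)** *If $\liminf n_k/D_k\ge1$, then w.h.p. every $s\in H_k$ with $\sup_X|s|=1$ and $\max_{i\le n_k}|s(x_i)|\le e^{-\delta k}$ satisfies*
$$\big\|k^{-1}\log|s|\big\|_{L^1(X)}\le\delta.$$

Thus a polynomial of degree $k$ that vanishes at $(1-o(1))D_k$ random points has modulus about $Ce^{kU(z)}$ at most points $z$.

*Proof Idea.* Suppose $P_n$ is exponentially small on a region. That region holds fewer sample points than degrees of freedom, so some section is large there and vanishes at those points. We correct it at the other sample points using cardinal functions. By Hartogs' lemma, these corrections are uniformly small on the region, which gives a contradiction and proves (a).

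Part (a) bounds a Gram determinant and leaves few poorly sampled directions. A few more points control those, giving (b). Part (c) follows by applying (b) to a perturbation of $\mu$. See Sections A.1–A.3. $\square$

**Corollary 4.2 (Berman's formula).** *Let $s_1,\dots,s_D$ be any basis of $H_k$, and let $x_2,\dots,x_D$ be i.i.d. with a moderate law $\mu$. Put*
$$v_k(x_1)=k^{-1}\log\big|\det[s_j(x_i)]\big|_0-c_k,$$
*where the random constant $c_k$ makes $\int v_k\,d\mu=0$. Then*
$$\mathbb E\Big\|v_k-\Big(\varphi_\mu-\int\varphi_\mu\,d\mu\Big)\Big\|_{L^1(X)}\to0.$$
*In particular, the explicit integrals $\mathbb Ev_k$ converge in $L^1$ to the normalized solution of $\mathrm{MA}(\varphi)=\mu$.*

On a Calabi–Yau manifold with its canonical volume form, applying $dd^c$ gives a geometric statement. The divisor in $|kL|$ through $D_k-1$ independent points, divided by $k$, converges in probability as a current to the Ricci-flat Kähler form in $c_1(L)$.

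### 4.2 The Rate of Catastrophic Overfitting

**Theorem 4.3 (Test error).** *Under Assumptions 3.1 and 3.2,*
$$\frac{\log\mathcal R}{(d!\,N)^{1/d}}\longrightarrow2\gamma(\mu)\qquad\text{in probability.}$$
*Moreover, for every ball $B\subset\mathbb R^d$ and every $\delta>0$, w.h.p.*
$$e^{2k(U(x)-\delta)}\le V(x)\le e^{2k(U(x)+\delta)}.$$
*The upper bound holds on all of $B$. The lower bound holds outside a subset of $B$ of Lebesgue measure at most $\delta$.*

*Proof Idea.* Fast decay makes a typical $\ell_i$ essentially a polynomial of degree $(1+o(1))k$. It vanishes at $N-1$ points, so Theorem 4.1(c) gives $|\ell_i(x)|\approx e^{k(U(x)-U(x_i))}$.

A few atypical indices could still dominate $V$. To exclude this, we show that a weight vector with small polynomial moments cannot have only a few exponentially dominant entries. See Sections A.4–A.6. $\square$

### 4.3 Independent versus Dependent Features

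A square matrix with i.i.d. standardized sub-Gaussian entries has smallest singular value of order $N^{-1/2}$. Orthonormal polynomial features are also isotropic, but they behave very differently.

**Theorem 4.4 (Smallest singular value).** *Suppose Assumption 3.1 holds and $N=\binom{k+d}d$. Let $\psi_1,\dots,\psi_N$ be an $L^2(\mu)$-orthonormal basis of the polynomials of degree at most $k$. Let $\Psi=[\psi_j(x_i)]$, and let $\ell_i$ be the Lagrange polynomials of the sample. Then, in probability,*
$$-\frac1k\log s_{\min}(\Psi)\to\gamma(\mu),\qquad\frac1k\log\max_{x\in E}\sum_i|\ell_i(x)|\to\gamma(\mu).$$

**Proposition 4.5 (Positivity).** *Under Assumption 3.1, $\gamma(\mu)=0$ if and only if $\mu$ is the pluripotential equilibrium measure of $E$. If the density of $\mu$ is bounded, then $\gamma(\mu)>0$.*

*Proof Idea.* Theorem 4.4 follows from the proof of Theorem 4.3 with a truncated power series. For the proposition, an equilibrium density must blow up where $E$ touches a circumscribed sphere. See Section A.7. $\square$

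## 5 Examples

We give two exact calculations. No numerical experiments are reported.

### 5.1 Uniform Inputs on an Interval

For the uniform law on $[-1,1]$,
$$U(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],\qquad|x|\le1.$$
Hence $\gamma=\log2$, and $\mathcal R=4^{N+o(N)}$ for every fixed bandwidth.

### 5.2 Nearly Equal Spectra with Different Rates

For $a\in\mathbb R^d$ with $|a|<1$, let $\mu_a$ have density
$$\rho_a(x)=c_d\,\frac{(1-|a|^2)^{d/2}}{(1-a\cdot x)^d\sqrt{1-|x|^2}},\qquad|x|<1.$$
It lies in $L^p$ for $p<2$. The measure $\mu_0$ is the equilibrium measure of the ball (Lemma B.6).

The Lorentz boost with velocity $a$ induces a projective map $T$ that preserves the ball, with
$$1-|Tx|^2=\frac{(1-|a|^2)(1-|x|^2)}{(1-a\cdot x)^2},\qquad|\det DT(x)|=\frac{(1-|a|^2)^{(d+1)/2}}{(1-a\cdot x)^{d+1}}.$$
So $\mu_a=T^*\mu_0$. By invariance of the Monge–Ampère operator,
$$U_{\mu_a}(z)=U_{\mu_0}(Tz)+\log|1-a\cdot z|+\text{const}.$$
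The first term vanishes on the ball. With $b=(1+|a|)/(1-|a|)$, we obtain
$$\gamma(\mu_a)=\log b,\qquad\mathcal R=b^{2k}e^{o(k)}.$$

On the other hand, $b^{-d/2}\le\rho_a/\rho_0\le b^{d/2}$. The min–max principle, applied to the covariance operators on the RKHS, gives
$$b^{-d/2}\le\lambda_j(\mu_a)/\lambda_j(\mu_0)\le b^{d/2}\qquad\text{for every }j.$$
For small $a\ne0$, all kernel eigenvalues therefore agree to within one percent, while the test errors differ by a factor $\exp\big((c+o(1))N^{1/d}\big)$ with $c>0$.

## 6 Discussion

### 6.1 Implicit Regularization

Gaussian design calculations summarize the sample by one scalar, an effective ridge. Here a function is needed. Weighting the polynomial features by $e^{-kU}$ makes their leverage constant on macroscopic scales (Lemma B.5). Noise at a typical $x_i$ then reaches a typical test point $x$ with gain about $e^{k(U(x)-U(x_i))}$. The test error is driven by noise travelling from the minimum of $U$ to its maximum on $E$.

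### 6.2 Limitations

The results hold in probability and on the exponential scale. They do not control the expectation of $\mathcal R$ over the inputs. When $\gamma(\mu)=0$, they give $\mathcal R=e^{o(k)}$ and do not decide whether $\mathcal R$ diverges. Unbounded supports, bandwidths $h=O(N^{-1/(2d)})$, and power series with a finite radius of convergence are not covered.

### 6.3 Future Research

1. Determine the growth of $\mathcal R$ under the equilibrium measure.
2. Treat power series with a finite radius of convergence. This class includes the neural tangent kernel on the disk, in the dot-product form used in [12]. We expect a Dirichlet problem to replace Definition 3.4.
3. Obtain rates of convergence in Theorem 4.1.

# Appendix

Constants $C$ may change from line to line. They never depend on $k$ or $N$.

## A Proof

In Sections A.1–A.3 we write $D=D_k$ and
$$\mathcal P=\{v-\varphi:v\in\mathrm{PSH}\},\qquad\mathcal P_0=\{u\in\mathcal P:\sup u=0\},$$
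both with the $L^1(X)$ metric. By Lemma B.1, the supremum is continuous on $\mathcal P$, and $\mathcal P_0$ is compact. If $s\in H_k$ is nonzero, then $k^{-1}\log|s|\in\mathcal P$.

### A.1 Below the critical density

**Lemma A.1.** *If $\nu$ is moderate, the inclusion $\mathcal P\to L^1(\nu)$ is continuous.*

*Proof.* This is an argument of Cegrell [9]. Let $u_j\to u$ in $\mathcal P$. By (3), the $u_j$ are bounded in $L^2(\nu)$, and $\nu$ vanishes on pluripolar sets. Since $\limsup u_j\le u$, dominated convergence gives $\int(u_j-u)_+\,d\nu\to0$.

Let $g$ be a weak $L^2(\nu)$ limit of a subsequence. By Mazur's lemma, suitable convex combinations of its tails converge to $g$ almost everywhere for $\nu$. They also converge to $u$ in $\mathcal P$, so $g=u$ almost everywhere for $\nu$ by Lemma B.1. Hence $\int(u_j-u)\,d\nu\to0$, and the claim follows. $\square$

**Lemma A.2.** *For every $\delta>0$ there is $p_\delta>0$ such that, for all $k$ and all nonzero $s\in H_k$,*
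$$\mu\{|s|>e^{-\delta k}\sup|s|\}\ge p_\delta.$$
*Consequently, uniformly in $s\in H_k$,*
$$\sup_X|s|\le e^{o(k)}\|s\|. \tag{4}$$

*Proof.* The map $u\mapsto\int(u+\delta)_+\,d\mu$ is continuous on $\mathcal P_0$. It is positive, because $u\le-\delta$ almost everywhere for $\mu$ would give $\sup u\le-\delta$ by Lemma B.2. By compactness it has a positive minimum. Now use $(u+\delta)_+\le\delta\mathbf 1_{u>-\delta}$. Finally, $\|s\|^2\ge p_\delta e^{-2\delta k}\sup|s|^2$ for every $\delta$, which gives (4). $\square$

By (4) and Lemma B.5, $D^{-1}P_0\,\mu\to\mu$ weakly. So every open set $A$ satisfies
$$\liminf_kD^{-1}\int_AP_0\,d\mu\ge\mu(A). \tag{5}$$

**Proof of Theorem 4.1(a).** For $n<D$ put $u_n=(2k)^{-1}\log P_n$. We have $P_n=\sum_j|s_j|^2$, summed over an orthonormal basis of the sections vanishing at $x_1,\dots,x_n$. Hence $u_n\in\mathcal P$ and $\int P_n\,d\mu\ge1$. With (4), this gives
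$$0\le\sup u_n\le o(1),$$
uniformly in $n$ and in the sample. So for large $k$ all $u_n$ lie in the compact set $\mathcal K=\{u\in\mathcal P:0\le\sup u\le1\}$.

*Step 1: a stable sample size.* Fix $\tau<\tau'<1$. The functions $u_n$ decrease in $n$, so
$$\sum_{1\le n<D}\|u_{n-1}-u_n\|_{L^1(X)}\le\operatorname{diam}\mathcal K.$$
We can therefore choose a deterministic $n\in(\tau D,\tau'D]$ with
$$\mathbb E\|u_{n-1}-u_n\|_{L^1(X)}\to0. \tag{6}$$
Since $u_n\le u_j\le o(1)$ for $j\le n$, it suffices to prove $\mathbb E\int u_n\,d\mu\to0$.

Suppose this fails. Along a subsequence, the expectation stays below a negative constant and the law of $u_n$ converges weakly to a law $\Pi$ on $\mathcal K$. By Lemma A.1, the support of $\Pi$ contains some $u$ with $\mu\{u<0\}>0$.

*Step 2: choice of a region.* Choose $\beta>0$ with $\mu\{u<-\beta\}>0$ and $\mu\{u=-\beta\}=0$. Since $\tau'<1$, there is $\eta\in(0,\beta)$ such that
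$$a:=\mu\{u<-\beta+2\eta\}\quad\text{satisfies}\quad\tau'a<\mu\{u<-\beta\}.$$
The set $\{u<-\beta\}$ is open. Choose an open set $A$ whose closure lies in it, and $\varepsilon>0$, with
$$\mu(A)>\tau'a+4\varepsilon.$$
By Lemmata B.1 and A.1, there is a ball $\mathcal B\subset\mathcal K$ centered at $u$ such that
$$v\le-\beta\ \text{ on }A\qquad\text{and}\qquad\mu\{v<u-\eta\}\le\varepsilon\qquad\text{for all }v\in\mathcal B. \tag{7}$$
Choose its radius so that $\Pi(\partial\mathcal B)=0$. The event $\mathcal E=\{u_n\in\mathcal B\}$ then has probability tending to $\Pi(\mathcal B)>0$.

*Step 3: few indices are bad.* Let $u^{(i)}$ be defined like $u_n$, with $x_i$ omitted. Call $i\le n$ *bad* if at least one of the following holds:

1. $u(x_i)<-\beta+2\eta$;
2. $u^{(i)}\notin\mathcal B$;
3. $u^{(i)}\in\mathcal B$ and $u^{(i)}(x_i)<u(x_i)-\eta$.

The fraction of indices of the first kind tends to $a$ in $L^1$, by the law of large numbers. For the second kind, exchangeability, (6) and $\Pi(\partial\mathcal B)=0$ give $\mathbb P(\mathcal E,\ u^{(i)}\notin\mathcal B)\to0$. For the third, $x_i$ is independent of $u^{(i)}$, so (7) bounds the probability by
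$$\varepsilon\,\mathbb P(u^{(i)}\in\mathcal B)=\varepsilon\,\Pi(\mathcal B)+o(1).$$
Thus, for large $k$,
$$\mathbb E[\#\text{bad}\mid\mathcal E]\le n(a+\varepsilon+o(1))\le(\mu(A)-2\varepsilon)D.$$
Fix a configuration in $\mathcal E$ with at most $(\mu(A)-2\varepsilon)D$ bad indices.

*Step 4: a section that is large on $A$.* The sections vanishing at the bad points form a subspace of codimension at most $(\mu(A)-2\varepsilon)D$. Extend an orthonormal basis of this subspace to one of $H_k$. Each added element contributes at most $1$ to $\int_AP_0\,d\mu$, and this integral is at least $(\mu(A)-\varepsilon)D$ by (5). So the basis of the subspace contributes at least $\varepsilon D$. Hence some section $s$ vanishes at all bad points and satisfies
$$\|s\|=1,\qquad\int_A|s|^2d\mu\ge\varepsilon. \tag{8}$$

*Step 5: the same section is small on $A$.* If $i$ is not bad, then $u^{(i)}(x_i)\ge-\beta+\eta$. By the definition of $u^{(i)}$ and by (4), there is a section $t_i$ that equals $s$ at $x_i$, vanishes at the other $n-1$ points, and has
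$$\|t_i\|\le e^{(\beta-\eta)k+o(k)}.$$
Since $u^{(i)}\in\mathcal B$, (7) gives
$$|t_i|\le\|t_i\|\,e^{ku^{(i)}}\le e^{-\eta k+o(k)}\qquad\text{on }A.$$
The section $t=s-\sum_{i\text{ not bad}}t_i$ vanishes at all $n$ points. Its norm is at most $e^{(\beta-\eta)k+o(k)}$, because $n=O(k^d)$. Since $u_n\in\mathcal B$, we also get $|t|\le e^{-\eta k+o(k)}$ on $A$.

Therefore $|s|\le e^{-\eta k+o(k)}$ on $A$, which contradicts (8). $\square$

### A.2 Above the critical density

**Proof of Theorem 4.1(b).** Let $\varepsilon>0$ be such that $n=n_k\ge(1+\varepsilon)D$ for large $k$. Fix a small $\eta>0$, to be chosen in terms of $\varepsilon$ and $\delta$, and put $n_1=\lfloor(1-\eta)D\rfloor$. Using a measurable unit frame, regard sections as complex functions whose modulus is $|s|$.

Let $\Gamma$ be the Gram matrix of the evaluation functionals at $x_1,\dots,x_{n_1}$. Gram–Schmidt gives
$$\det\Gamma=\prod_{j<n_1}P_j(x_{j+1}).$$
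By part (a), $\mathbb E|\log\det\Gamma|=o(kD)$. By (4), all eigenvalues of $\Gamma$ are at most $e^{o(k)}$. So w.h.p. at most $\eta D$ of them are below $e^{-2\delta k}$.

The Hermitian form $\sum_{i\le n_1}|s(x_i)|^2$ on $H_k$ has the same nonzero eigenvalues as $\Gamma$. Let $W$ be the span of its eigenvectors with eigenvalue below $e^{-2\delta k}$. Then w.h.p. $\dim W\le2\eta D+1$.

We control $W$ with the next $n_2=\lfloor\varepsilon D\rfloor$ points, by a small-ball argument as in [23]. Condition on the first $n_1$ points. The sets
$$\{\operatorname{Re}g>e^{-\delta k}/2\},\qquad g\in W,$$
have VC dimension at most $2\dim W+1\le v:=\lceil5\eta D\rceil$. If $\|g\|=1$, then by Lemma A.2 one of $\pm g,\pm\sqrt{-1}\,g$ defines such a set of measure at least $p_\delta/4$. By Lemma B.7, the new points meet every such set, except with probability
$$2(2en_2/v)^v\,2^{-p_\delta n_2/8}.$$
This tends to zero if $\eta$ is small enough. Hence w.h.p.
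$$\|g\|\le2e^{\delta k}\max_{i\le n}|g(x_i)|\qquad\text{for all }g\in W.$$

Now write any $s\in H_k$ as $g+g'$ with $g\in W$ and $g'\perp W$, and put $M=\max_{i\le n}|s(x_i)|$. The spectral definition of $W$ gives $\|g'\|\le e^{\delta k}\sqrt n\,M$. The previous display and (4) give
$$\|g\|\le2e^{\delta k}\big(M+e^{o(k)}\|g'\|\big).$$
Using (4) again, $\sup|s|\le e^{2\delta k+o(k)}M$. Since $\delta$ is arbitrary, this proves (b). $\square$

### A.3 At the critical density

**Lemma A.3.** *Suppose $\liminf n_k/D\ge1$. For every coordinate ball $B\subset X$ and every $\eta>0$, w.h.p. all $s\in H_k$ satisfy*
$$\sup_X|s|\le e^{\eta k}\max\Big\{\max_{i\le n_k}|s(x_i)|,\ \sup_B|s|\Big\}.$$

*Proof.* Let $\nu$ be normalized volume on $B$, and put $\mu_t=(\mu+t\nu)/(1+t)$ for $0<t\le1$. These measures are bounded by the moderate measure $\mu+\nu$.

We claim that $\varphi_{\mu_t}\to\varphi$ uniformly as $t\to0$. Every sequence $t\to0$ has a subsequence along which $\varphi_{\mu_t}$ converges in $L^1(X)$, and hence in $L^1(\mu+\nu)$. By the stability estimate in Lemma B.3, this subsequence is uniformly Cauchy. Its uniform limit has Monge–Ampère measure $\mu$ and supremum $0$, so it equals $\varphi$. This proves the claim.

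Fix $t$ with $\|\varphi_{\mu_t}-\varphi\|_\infty\le\eta/4$. Generate $\lceil(1+t/2)D\rceil$ independent points with law $\mu_t$ as follows. At each step, with probability $1/(1+t)$ take the next unused $x_i$, and otherwise take a fresh point from $\nu$. Since $(1+t/2)/(1+t)<1$, w.h.p. all the generated points lie in $\{x_1,\dots,x_{n_k}\}\cup B$.

Apply part (b) to $\mu_t$, with $\eta/2$ in place of $\delta$. Changing the weight from $\varphi_{\mu_t}$ to $\varphi$ on both sides costs at most $e^{\eta k/2}$. $\square$

**Proof of Theorem 4.1(c).** The set $\mathcal C=\{u\in\mathcal P_0:\|u\|_{L^1(X)}\ge\delta\}$ is compact. Each $u\in\mathcal C$ is upper semicontinuous and negative somewhere, so it lies below a negative constant on some closed ball. By Lemma B.1, the same holds on a neighborhood of $u$ in $\mathcal C$.

By compactness there are balls $B_1,\dots,B_r$ and $\beta\in(0,\delta)$ such that every $u\in\mathcal C$ is at most $-\beta$ on some $B_j$. Apply Lemma A.3 to these balls with $\eta=\beta/2$. If a section as in (c) had $k^{-1}\log|s|\in\mathcal C$, we would get $1\le e^{\beta k/2}e^{-\beta k}$, which is false. $\square$

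**Proof of Corollary 4.2.** The measure $\mu$ gives no mass to divisors. So almost surely the evaluations at $x_2,\dots,x_D$ are linearly independent, and the determinant is a nonzero section in $x_1$ that vanishes at these points. Rescale it to a section $s$ with $\sup|s|=1$.

By part (c), $u=k^{-1}\log|s|$ tends to $0$ in $L^1(X)$ in probability. By Lemma A.1 the same holds in $L^1(\mu)$. Both norms are bounded on $\mathcal P_0$, so their expectations tend to zero. Finally, $v_k=u+\varphi-\int(u+\varphi)\,d\mu$. $\square$

### A.4 Typical cardinal functions

From now on $X=\mathbb P^d$, $k=k_N$, and $|\cdot|$ denotes the ordinary modulus. The factor $w$ multiplies $\ell_i(x)$ by $w(x)/w(x_i)=e^{o(k)}$, so we may assume $w=1$. The kernel matrix is almost surely invertible, because $N\le D_k$ generic points impose independent conditions on polynomials of degree at most $k$.

The complexified RKHS $\mathcal H$ consists of the entire functions $f=\sum_\alpha c_\alpha z^\alpha$ with finite norm
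$$\|f\|_{\mathcal H}^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}\,\frac{|c_\alpha|^2}{a_{|\alpha|}}.$$
Fix a closed ball $\Omega\subset\mathbb C^d$, centered at $0$ and of radius $R$, that contains $E$, the unit polydisc and the ball $B$ of Theorem 4.3. Let $f_{\le m}$ be the Taylor polynomial of $f$ of degree $m$. By Cauchy–Schwarz,
$$\sup_\Omega|f-f_{\le m}|\le T(m)\|f\|_{\mathcal H},\qquad T(m)^2=\sum_{j>m}a_jR^{2j}. \tag{9}$$
By (2), for all $0<s<t$ and $A>0$, and all large $N$,
$$T(\lfloor tk\rfloor)\le e^{-Ak}\min_{j\le sk}\sqrt{a_j}. \tag{10}$$
Put $a_*=\min_{j\le k}a_j$. A diagonal argument in (10) gives integers $m=m_N\ge k$ and numbers $A_N\to\infty$ with
$$m/k\to1,\qquad T(m)\le e^{-A_Nk}\sqrt{a_*}. \tag{11}$$

Let $\nu$ be the sum of $\mu$ and Lebesgue measure on $\Omega\cap\mathbb R^d$. It is moderate by Lemma B.4. Call an index $i$ *$\delta$-typical* if
$$|\ell_i|\le e^{k(U-U(x_i)+\delta)}\ \text{ on }\Omega\qquad\text{and}\qquad\nu\big\{|\ell_i|<e^{k(U-U(x_i)-\delta)}\big\}\le\delta.$$

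**Lemma A.4.** *For every $\delta\in(0,1)$, the fraction of indices that are not $\delta$-typical tends to zero in probability.*

*Proof.* By exchangeability and Markov's inequality, it suffices to show that the index $1$ is $\delta$-typical w.h.p. Let $\mathcal F$ be the unit ball of the subspace of $\mathcal H$ that vanishes at $x_2,\dots,x_N$. Put
$$[f]=\sup_\Omega|f|e^{-kU},\qquad M=\sup_{f\in\mathcal F}[f],\qquad p(z)=\sup_{f\in\mathcal F}|f(z)|.$$
Since $D_k\ge N$, some nonzero polynomial $q$ of degree at most $k$ vanishes at these points. Parseval's identity on the unit torus gives $\|q\|_{\mathcal H}\le a_*^{-1/2}\sup_\Omega|q|$. Hence
$$M\ge e^{-Ck}\sqrt{a_*}. \tag{12}$$

*Claim.* For every $\eta>0$, w.h.p. every $f\in\mathcal F$ with $[f]\ge e^{-k}M$ satisfies
$$\nu\big\{|f|<[f]\,e^{k(U-\eta)}\big\}\le\eta. \tag{13}$$

To prove the claim, put $q=f_{\le m}/[f]$. By (9), (11) and (12),
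$$\sup_\Omega\big|q-f/[f]\big|\le e^{-(A_N-C)k}. \tag{14}$$
Since $m/k\to1$, it follows that $Q:=\sup_{\mathbb C^d}|q|e^{-mU}\ge e^{-o(k)}$. It also follows that $|q(x_i)|e^{-mU(x_i)}\le e^{-m}Q$ for $i\ge2$ and large $N$.

Now $(N-1)/D_m\to1$, so Theorem 4.1(c) applies in degree $m$. With Lemma A.1, it shows that
$$m^{-1}\log(|q|/Q)-U\to0\quad\text{in }L^1(\nu),$$
in probability and uniformly in $f$. So w.h.p. $|q|\ge Qe^{m(U-\eta/2)}$ outside a set of $\nu$-measure at most $\eta$. Together with (14), this proves the claim.

Apply the claim to some $f\in\mathcal F$ with $[f]\ge M/2$, and let $\eta$ be arbitrarily small. Since $x_1$ is independent of $\mathcal F$, we get that w.h.p.
$$p(x_1)\ge Me^{k(U(x_1)-\delta)}. \tag{15}$$
By minimality, $\|\ell_1\|_{\mathcal H}=1/p(x_1)$. So $f=p(x_1)\ell_1$ belongs to $\mathcal F$, and on $\Omega$
$$|\ell_1|\le Me^{kU}/p(x_1)\le e^{k(U-U(x_1)+\delta)}.$$
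Also $[f]\ge p(x_1)e^{-kU(x_1)}\ge e^{-k}M$ by (15). The claim holds simultaneously for all such $f$, so it applies to this one. Taking $\eta=\delta$ in (13) gives the second requirement. $\square$

### A.5 Exceptional indices cannot dominate

For $c\in\mathbb C^N$, let $c_1^*\ge\dots\ge c_N^*$ be the moduli of its entries in decreasing order. The next lemma plays the role of the estimate for compressible vectors in [29]. Its algebraic step, which treats moments of degree $2m$ as a bilinear form in degree $m$, is familiar from Cayley–Bacharach arguments.

**Lemma A.5.** *For every $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., all $c\in\mathbb C^N$ satisfy*
$$c_1^*\le e^{\delta k}\max\big\{c^*_{\lceil\varepsilon N\rceil},\ \mathcal M(c)\big\},\qquad\text{where }\ \mathcal M(c)=\max_{|\alpha|\le\delta k}\Big|\sum_ic_ix_i^\alpha\Big|.$$

*Proof. Step 1: every subsample has few small singular values.* For $n\le N$, let $m=m(n)\ge1$ be the least integer with $D_m\ge n$. Then $m\le Cn^{1/d}$. Put $v(x)=(x^\alpha)_{|\alpha|\le m}$. For an index set $I$ of size $n$, let $V_I$ be the matrix with rows $v(x_i)$, $i\in I$. Then $\|V_I\|\le C^m$.

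A polynomial $q$ of degree at most $m$ with a unit coefficient vector has supremum at least $1$ on the unit torus. Applying (3) to $m^{-1}\log|q|-\frac12\log(1+|z|^2)$ gives
$$\int|q|^{-\alpha_0/m}d\mu\le C$$
for a constant $\alpha_0>0$.

Let $\Delta_I$ be the product of the $n$ singular values of $V_I$. It equals the product of the distances from each row to the span of the preceding rows. Each such distance is at least $|q(x_i)|$, where the coefficient vector of $q$ is a unit normal to the preceding rows. Successive conditioning gives $\mathbb E\,\Delta_I^{-\alpha_0/m}\le C^n$.

There are at most $(eN/n)^n$ sets of size $n$. By Markov's inequality, for a large constant $C_1$, the probability that one of them has
$$\Delta_I<\exp\big(-C_1mn\log(eN/n)\big)$$
is at most $(n/eN)^n$. The sum of these bounds over $1\le n\le N$ tends to zero. Since $\|V_I\|\le C^m$, it follows that w.h.p. every $V_I$ has fewer than $n/8$ singular values below
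$$\sigma_n=\exp\big(-C_2\,n^{1/d}\log(eN/n)\big).$$

*Step 2: a doubling inequality.* Let $n=2r\le N$ satisfy $2m(n)\le\delta k$. Let $I$ index the $n$ largest entries of $c$, and put $Z=\operatorname{diag}(c_i)_{i\in I}$. Let $\Pi$ be the projection onto the left singular vectors of $V_I$ with singular value at least $\sigma_n$.

The matrix $Z-\Pi Z\Pi$ has rank less than $n/4<r$. So $\|\Pi Z\Pi\|$ is at least the $r$-th singular value of $Z$, which is $c_r^*$. Hence
$$\sigma_n^2\,c_r^*\le\|V_I^\top ZV_I\|=\Big\|\sum_{i\in I}c_i\,v(x_i)v(x_i)^\top\Big\|\le C^m\big(\mathcal M(c)+Nc_{2r}^*\big).$$
For the last inequality, complete the sum to all $i\le N$; the entries of the completed sum are moments of degree at most $2m$. With $b_r=\max\{c_r^*,\mathcal M(c)\}$, we obtain
$$b_r\le2N\exp\big(Cr^{1/d}\log(eN/r)\big)\,b_{2r}.$$

*Step 3: iteration.* Let $r_0$ be the power of two in $[\varepsilon N,2\varepsilon N)$. If $\varepsilon$ is small, then $r_0\le N$ and $2m(r_0)\le\delta k$. Iterating over $r=1,2,4,\dots,r_0/2$ gives
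$$b_1\le\exp\big(C\log^2N+C\varepsilon^{1/d}\log(e/\varepsilon)\,k\big)\,b_{r_0}.$$
Choose $\varepsilon$ so that the exponent is at most $\delta k$ for large $N$. $\square$

### A.6 Test error

**Proof of Theorem 4.3.** *Low-degree polynomials are reproduced.* Let $f\in\mathcal H$ vanish at all $N$ sample points, and put $m'=\lfloor k/2\rfloor$. By (9), $|f_{\le m'}(x_i)|\le T(m')\|f\|_{\mathcal H}$ for all $i$. Since $N/D_{m'}\to2^d>1$, Theorem 4.1(b) and (10) show that w.h.p., for all such $f$,
$$\sup_\Omega|f|\le e^{Ck}\,T(m')\|f\|_{\mathcal H}\le\|f\|_{\mathcal H}\min_{j\le k/4}\sqrt{a_j}.$$
Take $f=z^\alpha-\sum_ix_i^\alpha\ell_i$ with $|\alpha|\le k/4$. Interpolation is an orthogonal projection in $\mathcal H$, so $\|f\|_{\mathcal H}\le\|z^\alpha\|_{\mathcal H}\le a_{|\alpha|}^{-1/2}$. Therefore
$$\Big|\sum_i\ell_i(z)\,x_i^\alpha\Big|\le R^{|\alpha|}+1\qquad\text{for }z\in\Omega,\ |\alpha|\le k/4. \tag{16}$$

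*Upper bound.* Fix $\delta<1/4$, and take $\varepsilon$ from Lemma A.5. By Lemma A.4, w.h.p. fewer than $\varepsilon N$ indices fail to be $\delta$-typical. Since $U(x_i)\ge0$, the vector $c=(\ell_i(z))_i$ then satisfies
$$c^*_{\lceil\varepsilon N\rceil}\le e^{k(U(z)+\delta)}\qquad\text{for every }z\in\Omega.$$
By (16), $\mathcal M(c)\le R^{\delta k}+1$. As $U(z)\ge0$, Lemma A.5 gives, w.h.p.,
$$\max_i|\ell_i(z)|\le e^{k(U(z)+C\delta)}\qquad\text{for all }z\in\Omega. \tag{17}$$
Here $C$ does not depend on $\delta$. Since $N=e^{o(k)}$ and $\delta$ is arbitrary, this proves the upper bound on $V$.

*Lower bound.* The function $U$ is continuous and $E$ is the support of $\mu$, so $\mu\{U<\delta\}>0$. Fix $\eta\in(0,\delta)$. By Lemma A.4 and the law of large numbers, w.h.p. some $\eta$-typical index has $U(x_i)<\delta$. Hence
$$V\ge\ell_i^2\ge e^{2k(U-2\delta)}$$
outside a set of $\nu$-measure at most $\eta$. This proves the lower bound on $V$.

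*Integration.* The set $\{U>\gamma(\mu)-\delta\}$ has positive $\mu$-measure. Take $\eta$ smaller than half of that measure. The two bounds on $V$ then give
$$\frac1k\log\int V\,d\mu\to2\gamma(\mu)\qquad\text{in probability.} \tag{18}$$
By Cauchy–Schwarz, the bias term in (1) is at most
$$2\|f^\star\|^2_{L^2(\mu)}+2\Big(\sum_if^\star(x_i)^2\Big)\int V\,d\mu,$$
and $\sum_if^\star(x_i)^2=O_{\mathbb P}(N)$. Since $\sigma>0$ and $\gamma(\mu)\ge0$, (1) and (18) give $k^{-1}\log\mathcal R\to2\gamma(\mu)$. $\square$

### A.7 Polynomial features and positivity

**Proof of Theorem 4.4.** Take $a_j=1$ for $j\le k$ and $a_j=0$ for $j>k$. Then $\mathcal H$ is the space of polynomials of degree at most $k$, and the $\ell_i$ are the Lagrange polynomials. Assumption 3.2 was used only to obtain (11) and (16). Here (11) holds with $m=k$ because $T(k)=0$, and (16) holds because polynomials are reproduced exactly.

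So (17) and (18) hold, and together they give the limit for the Lebesgue constant. The entries of $\Psi^{-1}$ are the coefficients of the $\ell_i$ in the basis $(\psi_j)$. Thus $\|\Psi^{-1}\|_F^2=\int V\,d\mu$, and this quantity is within a factor $N$ of $s_{\min}(\Psi)^{-2}$. $\square$

**Proof of Proposition 4.5.** We use the notation of Lemma B.6. Suppose $U=0$ on $E$. By Lemma B.2, $U$ dominates every competitor in the definition of $G_E$, and $U$ is itself a competitor. So $U=G_E$ and $\mu=\mu_E$.

Conversely, suppose $\mu=\mu_E$. By uniqueness, $U-G_E$ is constant. Since $G_E=0$ almost everywhere for $\mu$, the continuous function $U$ is constant on $E$.

Finally, suppose $\gamma(\mu)=0$. Let $B$ be the closed real ball centered at $0$ with radius $r=\max_E|x|$. We have $G_B=0=U$ on $E$, so $G_B\le U$ by Lemma B.2. By Lemma B.6,
$$\mu=\big(dd^c\max(G_B,U)\big)^d\ge\mathbf 1_E\,\mu_B.$$
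Hence the density of $\mu$ is at least $c(r^2-|x|^2)^{-1/2}$ almost everywhere on $E$. Every neighborhood of a point of $E\cap\partial B$ meets $E$ in a set of positive Lebesgue measure. So the density is unbounded. $\square$

## B Technical Lemmata

The following results are known. We also use two standard facts [19]: the Monge–Ampère operator is continuous under uniform convergence, and every pluripolar subset of $X$ lies in $\{v=-\infty\}$ for some $v\in\mathrm{PSH}$.

**Lemma B.1 (Compactness and Hartogs' lemma [18, 19]).** The set $\{v\in\mathrm{PSH}:\sup v=0\}$ is compact in $L^1(X)$. Suppose $v_j\to v$ in $L^1(X)$, with all functions in $\mathrm{PSH}$. Then $\limsup v_j\le v$ everywhere, with equality outside a pluripolar set. For compact $F$ and continuous $g$,
$$\limsup_j\sup_F(v_j-g)\le\sup_F(v-g).$$
When $F=X$, the suprema converge to $\sup_X(v-g)$.

**Lemma B.2 (Domination principle [8, 19]).** Let $v,\varphi\in\mathrm{PSH}$, with $\varphi$ bounded. If $v\le\varphi$ almost everywhere for $\mathrm{MA}(\varphi)$, then $v\le\varphi$ everywhere.

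**Lemma B.3 (Existence and stability [22, 17, 14]).** Let $\lambda$ be a moderate measure. For each probability measure $\nu\le\lambda$, there is a unique bounded $\varphi_\nu\in\mathrm{PSH}$ with $\mathrm{MA}(\varphi_\nu)=\nu$ and $\sup\varphi_\nu=0$. It is continuous. There are $C,\theta>0$, depending only on $(X,\omega,\lambda)$, such that any two such measures satisfy
$$\|\varphi_\nu-\varphi_{\nu'}\|_\infty\le C\|\varphi_\nu-\varphi_{\nu'}\|_{L^1(\lambda)}^\theta.$$
These results hold under the capacity condition $\lambda\le C\,\mathrm{Cap}_\omega^2$. Moderate measures satisfy it, by the comparison of the Alexander and Monge–Ampère capacities [18].

**Lemma B.4 (Moderate measures [15, 30]).** If $\varphi\in\mathrm{PSH}$ is Hölder continuous, then $\mathrm{MA}(\varphi)$ is moderate. In particular, volume measure is moderate. A compactly supported probability measure on $\mathbb R^d\subset\mathbb P^d$ with a density in $L^p$, $p>1$, equals $\mathrm{MA}(\varphi)$ for a Hölder continuous $\varphi$.

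**Lemma B.5 (Bergman measures; a special case of [7, Theorem B]).** Let $\varphi\in\mathrm{PSH}$ be continuous, and let $\mu$ be a probability measure on $X$. Suppose the Bernstein–Markov inequality (4) holds for the weight $\varphi$. If $(s_j)$ is an orthonormal basis of $H_k$, then
$$D_k^{-1}\sum_j|s_j|^2\,\mu\to\mathrm{MA}(\varphi)\qquad\text{weakly.}$$

**Lemma B.6 (Equilibrium measures [3, 13, 19]).** Let $F\subset\mathbb C^d$ be compact and not pluripolar. Let $G_F$ be the upper semicontinuous regularization of
$$\sup\{v:\ v\text{ plurisubharmonic},\ v\le\log^+|z|+O(1),\ v\le0\text{ on }F\}.$$
Then $G_F=\log^+|z|+O(1)$, and $G_F=0$ on $F$ outside a pluripolar set. The equilibrium measure of $F$ is $\mu_F=(dd^cG_F)^d$.

For the closed real ball $B$ of radius $r$ centered at $0$, $G_B$ is continuous and vanishes on $B$, and $\mu_B$ has density proportional to $(r^2-|x|^2)^{-1/2}$.

For locally bounded plurisubharmonic functions $u$ and $v$,
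$$\big(dd^c\max(u,v)\big)^d\ge\mathbf 1_{\{u\ge v\}}(dd^cu)^d.$$

**Lemma B.7 ($\varepsilon$-net theorem [6]).** Consider a suitably measurable class of sets of VC dimension at most $v$, and $n\ge\max(v,8/p)$ i.i.d. points. The probability that some set in the class has measure at least $p$ and contains none of the points is at most $2(2en/v)^v\,2^{-pn/2}$.
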